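# THE PRICE OF AN UNKNOWN FOURIER ORDERING IN DERIVATIVE-FREE OPTIMIZATION OVER PROBABILITY SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a smooth convex functional over probability measures on a torus, using exact objective values only. The Fourier coefficients of the influence functions are assumed to be bounded by $C_1j^{-c}$, $c>1$, in an ordering that is common to all measures but unknown to the solver. No bound on the frequencies is available. Put $n=(C_1/\varepsilon)^{1/(c-1)}$. We show that $O(n^2\log^3 n)$ evaluations, at measures with $O(n)$ atoms, find an $\varepsilon$-optimal measure with probability $0.9$, in every dimension. We also show that any randomized method whose queries have polynomially many atoms needs $\Omega(n^2/\log n)$ evaluations, even for linear functionals on the circle. In contrast, no fixed budget of evaluations and atoms can estimate the influence function uniformly over this class. Our bounds count evaluations, not arithmetic operations.

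## 1 INTRODUCTION

Let $\mathscr P(\mathbb T^d)$ denote the probability measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We consider

$$\min\ J(\mu)\quad\text{s.t.}\quad \mu\in\mathscr P(\mathbb T^d),\tag{P}$$

where the smooth functional $J$ is accessible only through its exact values.

Yu, Henderson, and Pasupathy (2025) treat this problem on a general compact domain. They estimate the influence function $h_\mu$ of $J$ and pass the estimate to a fully-corrective Frank-Wolfe recursion. Their estimator keeps the leading terms of an orthonormal expansion, and their Assumption A.5 bounds the $j$-th coefficient by $C_1j^{-c}$. The number of terms needed for accuracy $\varepsilon$ is then of order

$$n:=(C_1/\varepsilon)^{1/(c-1)}.\tag{1}$$

This assumption says both that few coefficients matter and that the user knows which ones. Yu et al. close by asking how the basis should be chosen and ordered. We determine, for the Fourier basis, the cost of not knowing the ordering at all.

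- **Optimization remains possible.** For convex $J$, problem (P) can be solved with $O(n^2\log^3n)$ evaluations at measures with $O(n)$ atoms (Theorem 2). The count does not depend on the dimension, the size of the frequencies, or the smoothness constant.
- **The exponent cannot be improved.** If queries have at most $K$ atoms, where $K\le e^{\kappa n}$ for a small constant $\kappa$, then $\Omega(n^2/\log(nK))$ evaluations are necessary, even for linear $J$ (Theorem 3).
- **Estimation becomes impossible.** No fixed budget of evaluations and atoms estimates $h_\mu$ to a small constant accuracy over the class (Theorem 4).

For comparison, the bound (17) of Yu et al. uses the ordering and needs a sample of order $n^2\sigma_\mu^2/\varepsilon^2$ to certify a single influence function to accuracy $\varepsilon$, where $\sigma_\mu^2$ is their variance parameter. Theorem 2 solves the entire convex problem with $O(n^2\log^3 n)$ evaluations. Its internal computation, however, may be exponential in $n$.

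### 1.1 Illustrative Examples

Write $\chi(t)=\exp(2\pi it)$ and $\hat\mu(\xi)=\int\chi(\xi\cdot x)\,d\mu(x)$.

**Example 1 (Moment Matching)** Let $J(\mu)=\sum_j j^{-c}|\hat\mu(\xi_j)-b_j|^2$, where $|b_j|\le1$ and the vectors $\pm\xi_j$ are distinct and nonzero. This functional is smooth and convex, and its influence functions have the required decay. If the $\xi_j$ are hidden inside the evaluation code, the user cannot supply an ordering.

**Example 2 (Atom Selection)** If $J(\mu)=\int F\,d\mu$, then (P) asks for a global minimizer of $F$. Such *linear* functionals describe the subproblem of one Frank-Wolfe iteration.

**Example 3 (Hidden Variables)** Suppose $J$ depends on $\mu$ only through the law of $AX$, where $X\sim\mu$ and $A$ is an unknown integer matrix of full row rank. A frequency $\xi$ of the reduced problem becomes the frequency $A^\top\xi$ of $J$. Coefficient decay survives, but knowledge of the ordering does not.

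### 1.2 Preliminaries

**Definition 1 (Influence Function and Smoothness)** The influence function of $J$ at $\mu$ is $h_\mu(x)=\lim_{s\downarrow0}FD_{s,\mu}(x)$, where

$$FD_{s,\mu}(x)=s^{-1}\{J((1-s)\mu+s\delta_x)-J(\mu)\}.$$

We call $J$ *$L$-smooth* if, for all $\mu,\nu$,

$$\Big|J(\nu)-J(\mu)-\int h_\mu\,d(\nu-\mu)\Big|\le \frac L2\|\nu-\mu\|^2.$$

Here $\|\nu-\mu\|\le2$ is the total variation norm. It follows that $\int h_\mu\,d\mu=0$ and $|FD_{s,\mu}-h_\mu|\le2Ls$.

**Definition 2 (Decay in a Hidden Ordering)** The class $\mathscr F=\mathscr F(c,C_1,L)$ consists of the $L$-smooth functionals for which there are distinct $\xi_1,\xi_2,\ldots\in\mathbb Z^d$ such that

$$h_\mu(x)=\sum_{j\ge1}a_j(\mu)\chi(\xi_j\cdot x),\qquad |a_j(\mu)|\le C_1j^{-c}\qquad\text{for all }\mu,x.\tag{2}$$

The *ordering* $(\xi_j)$ depends on $J$ but not on $\mu$. Using sines and cosines instead changes $C_1$ by a factor depending only on $c$.

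**Definition 3 (Algorithm)** For $N,K\ge1$, an *$(N,K)$-algorithm* evaluates $J$ at no more than $N$ probability measures, each having at most $K$ atoms. Its queries and output are measurable functions of a random seed and the earlier answers. It knows $c,C_1,L,d$, and its output need not be atomic.

We call $\mu$ *$\varepsilon$-optimal* if $J(\mu)\le J^*+\varepsilon$, where $J^*=\inf J$. Throughout, $n$ is given by (1) and is at least $2$. Implicit constants depend only on $c$. In constructions and proofs we rescale $J$ so that $C_1=1$.

## 2 SPARSE RECOVERY METHODS FOR ZEROTH-ORDER OPTIMIZATION

The usual way to exploit an unknown ordering is to recover the large coefficients. Hazan et al. (2017) do this for black-box optimization on the Boolean cube. Sparse Fourier transforms do it for periodic functions, at a cost that grows with the dimension and a known frequency bound (Gross et al. 2020). For compressible Euclidean gradients, Cai et al. (2022) and Grapiglia and McKenzie (2025) pay a logarithm of the dimension, and Qiu and Tong (2024) pay an iterated logarithm. These bounds are infinite when every frequency is a candidate.

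We therefore recover $h_\mu$ only along a random arithmetic progression. Random reductions of a similar spirit appear in Fourier sparsity testing (Gopalan et al. 2011) and in optimization by random embeddings (Wang et al. 2013). The restricted signal has off-grid frequencies, as in Price and Song (2015). Our sketches adapt Fourier hashing (Gilbert et al. 2002; Hassanieh et al. 2012) and the count-min analysis (Cormode and Muthukrishnan 2005). Estimating a coefficient at a known frequency is cheaper than locating a new one (Kapralov 2017). We exploit this by keeping frequencies between iterations, much as features are kept in lifelong learning (Balcan et al. 2015).

Quadratic or nearly quadratic lower bounds for exact-value convex optimization in Euclidean space were proved by Kerger (2026), Zhang et al. (2026), and Dorn et al. (2026). They rely on nonlinear objectives, whereas our hard functionals are linear. Closer relatives of our instances are the Boolean test functions of Berny (2021) and the two-party linear systems of Vempala et al. (2019). Our setting requires control of real-valued answers, arbitrary weights on the atoms, and approximate solutions.

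## 3 ESTIMATING THE DERIVATIVE ON A RANDOM PROGRESSION

### 3.1 Reduction to a Cyclic Group

Fix $J\in\mathscr F$ and an even integer $k\ge2$. Put $D=(2e^c)^k$ and choose a prime $P\in[60D^2,120D^2]$. Then $\log P=O(k)$ and $P>8000k$. Draw independent uniform points $z_0,z\in\mathbb T^d$, and set

$$x_t=z_0+tz\quad(0\le t<P),\qquad Z=\{x_t:P/4\le t\le3P/4\}.$$

The $x_t$ are uniform, pairwise independent, and almost surely distinct. The first lemma uses the standard volume argument for Bohr sets (Tao and Vu 2006, Chapter 4).

**Lemma 1 (The Progression Represents the Torus)** Let $r_k=(2\pi+2/(c-1))k^{1-c}$. With probability at least $0.95$, there is a Borel map $\Pi:\mathbb T^d\to Z$ such that $|h_\mu(x)-h_\mu(\Pi x)|\le2r_k$ for all $\mu,x$.

*Proof.* The translation-invariant pseudometric

$$\operatorname{dist}(x,y)=\sum_j j^{-c}|\chi(\xi_j\cdot x)-\chi(\xi_j\cdot y)|$$

dominates $|h_\mu(x)-h_\mu(y)|$. For each $j\le k$, cut $\mathbb T$ into $\lceil(k/j)^c\rceil$ equal arcs and classify $x$ by the arc containing $\xi_j\cdot x$. This gives at most $2^k(k^k/k!)^c\le D$ cells. Each has diameter at most $2\pi k^{1-c}+2\sum_{j>k}j^{-c}\le r_k$.

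Thus at most $D$ closed balls of radius $r_k$ cover the torus. They have equal volume, which must be at least $1/D$. By pairwise independence and Chebyshev's inequality, $Z$ misses a given ball with probability at most $D/|Z|$. Since $|Z|\ge P/3$, it meets all the balls with probability at least $1-3D^2/P\ge0.95$. Let $\Pi x$ be the first nearest point of $Z$. □

Fix a smooth function $w:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[1/4,3/4]$. Define $\alpha(\mu)\in\mathbb C^{\mathbb Z_P}$ by

$$w(t/P)h_\mu(x_t)=\sum_{\omega\in\mathbb Z_P}\alpha_\omega(\mu)\chi(\omega t/P),\qquad 0\le t<P.\tag{3}$$

**Lemma 2 (A Common Set of Large Coefficients)** There is a constant $C_2=C_2(c)$ with the following property. Put $\eta=C_2k^{1-c}$. Some set $H\subset\mathbb Z_P$ with $|H|\le k$, determined by $z$ and the ordering, satisfies

$$\|\alpha(\mu)\|_1\le C_2,\qquad \sum_{\omega\notin H}|\alpha_\omega(\mu)|\le\eta,\qquad \max_{\omega\notin H}|\alpha_\omega(\mu)|\le\eta/k\qquad\text{for all }\mu.$$

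*Proof.* Lift $z$ to $[0,1)^d$ and write $P\xi_j\cdot z=m_j+\beta_j$, with $m_j\in\mathbb Z$ and $|\beta_j|\le1/2$. The function $y\mapsto w(y)\chi(\beta_jy)$ has a smooth periodic extension. By integration by parts, its $l$-th Fourier coefficient is at most $C(1+|l|)^{-2c}$ in modulus, uniformly in $j$. Substituting its Fourier series in (3) gives

$$|\alpha_\omega(\mu)|\le \bar\alpha_\omega:=C\sum_{(j,l):\ m_j+l\equiv\omega\ (\mathrm{mod}\ P)}\big(j(1+|l|)^2\big)^{-c}.$$

At most $y\sum_l(1+|l|)^{-2}\le3y$ pairs satisfy $j(1+|l|)^2\le y$. Hence the $i$-th largest term, over all pairs, is at most $C(i/3)^{-c}$. For a suitable $C_2$, all the terms sum to at most $C_2$, and those after the first $k/2$ sum to at most $\eta/2$.

Put into $H$ the residues of the first $k/2$ pairs. Then add every other $\omega$ with $\bar\alpha_\omega>\eta/k$. There are at most $k/2$ of these. □

We use the finite-difference step $s=\min\{1,\eta/(2Lk)\}$. Once $J(\mu)$ is known, one further evaluation gives the left side of (3), at any chosen $t$, with error at most $\eta/k$.

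### 3.2 Three Sketches

**Lemma 3 (Sketches)** Suppose $g(t)=\sum_\omega\rho_\omega\chi(\omega t/P)$ can be observed with error at most $\eta/k$, and $\sum_{\omega\notin H}|\rho_\omega|\le\eta$. Put $V=\|\rho\|_1$. For every integer $r\ge1$, the following procedures exist and do not require knowledge of $H$. Each individual guarantee fails with probability at most $e^{-r/8}$.

(a) NORM uses $O(kr)$ observations and returns $\Gamma$ with $0.3V-3\eta\le\Gamma\le V+20\eta$.

For the other two procedures, suppose we are given $\Gamma\ge V/4$ and $\tau$ with $\max\{200\eta/k,\Gamma/(10k)\}\le\tau\le\Gamma$.

(b) ESTIMATE$(\tau)$ uses $O(r\Gamma/\tau)$ observations and returns $\tilde\rho$. For any fixed $\omega$, $|\tilde\rho_\omega-\rho_\omega|\le\tau/5$.

(c) LOCATE$(\tau)$ uses $O(kr\Gamma/\tau)$ observations and returns a list of $O(kr)$ frequencies. Any fixed $\omega$ with $|\rho_\omega|\ge\tau$ is on the list.

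*Proof.* For an integer $2\le B<P$, consider the normalized Fejér kernel

$$\Phi(\theta)=\frac1B\sum_{|l|<B}\Big(1-\frac{|l|}B\Big)\chi(l\theta)=\Big(\frac{\sin\pi B\theta}{B\sin\pi\theta}\Big)^2.$$

Draw $v,y$ independently and uniformly from $\mathbb Z_P$. Give frequency $\omega$ the weight $\Phi_b(\omega)=\Phi((\omega v+y)/P-b/B)$ in bucket $b\in\{0,\ldots,B-1\}$. These weights are nonnegative and sum to $1$ over $b$. Let $b(\omega)$ be the first bucket of largest weight. That weight, denoted $\phi(\omega)$, is at least $4/\pi^2>2/5$.

For any $t$, the $2B-1$ observations $\tilde g(t+lv)$ give all the numbers

$$S_b(t)=\frac1B\sum_{|l|<B}\Big(1-\frac{|l|}B\Big)\chi\big(l(y/P-b/B)\big)\tilde g(t+lv).$$

The number $S_b(t)$ is within $\eta/k$ of $\sum_\omega\rho_\omega\Phi_b(\omega)\chi(\omega t/P)$. Therefore, for all $t$,

$$\big|S_{b(\omega)}(t)-\rho_\omega\phi(\omega)\chi(\omega t/P)\big|\le \operatorname{err}(\omega):=\frac\eta k+\sum_{\omega'\ne\omega}|\rho_{\omega'}|\Phi_{b(\omega)}(\omega').\tag{4}$$

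The residues $\omega v+y$ are pairwise independent and uniform. Also, $\Phi$ averages to $1/B$ on every translate of the grid $P^{-1}\mathbb Z/\mathbb Z$. Thus

$$\mathbb E\operatorname{err}(\omega)\le\eta/k+V/B.\tag{5}$$

Each procedure uses $r$ independent repetitions of this construction.

(a) Take $B=20k$, and let $\Gamma$ be the largest value of $\sum_b|S_b(0)|$ over the repetitions. The upper bound always holds. For the lower bound, we have

$$\sum_b|S_b(0)|\ge\sum_{\omega\in H}\big(\phi(\omega)|\rho_\omega|-\operatorname{err}(\omega)\big).$$

Indeed, each summand on the right is at most $|S_{b(\omega)}(0)|$ by (4), and two frequencies with the same $b(\omega)$ cannot both have positive summands. By (5) and Markov's inequality, with probability at least $1/2$ the right side is at least $0.4(V-\eta)-2\eta-0.1V$. This proves (a).

(b) Take $B=\lceil800\Gamma/\tau\rceil\le8000k$. By (5), $\mathbb E\operatorname{err}(\omega)\le\tau/100$, so $\operatorname{err}(\omega)\le\tau/25$ with probability at least $3/4$. In that case $S_{b(\omega)}(0)/\phi(\omega)$ is within $\tau/10$ of $\rho_\omega$. Take medians of the real and imaginary parts and apply Hoeffding's inequality.

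(c) Use the same $B$, with $t=0$ and with all $t=2^i\le P$. Bucket $b$ nominates $\omega$ if, for all these $i$, the argument of $S_b(2^i)/S_b(0)$ is defined and within $2\pi/20$ of $2\pi2^i\omega/P$ on the circle.

For $\omega\ne\omega'$, some $2^i(\omega-\omega')/P$ has distance at least $1/4$ from the integers. Hence each bucket nominates at most one frequency. If $|\rho_\omega|\ge\tau$ and $\operatorname{err}(\omega)\le\tau/25$, the relative error in (4) is at most $1/10$. Since $2\arcsin(1/10)<2\pi/20$, bucket $b(\omega)$ then nominates $\omega$. Return all nominations. □

### 3.3 Paying for Each Frequency Once

LOCATE costs a factor of order $k$ more than ESTIMATE. Algorithm 1 therefore keeps a set $\Lambda$ of discovered frequencies between calls. It searches only when $\Lambda$ fails to explain the residual, and it matches the size of the search to the number of frequencies found.

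**Algorithm 1** Estimating $h_\mu$ on $Z$

```
Input: μ, and the set Λ left by the previous call (initially empty)
Each sketch uses fresh randomness and acts on ρ = α(μ) − α̂.
1  α̂ ← 0;  λ ← 1 + log₂ k
2  repeat
3     Γ ← NORM;  if Γ ≤ 10⁴η then return α̂
4     ρ̃ ← ESTIMATE(Γ/(10k))
5     if Σ_{ω∈Λ} |ρ̃_ω| ≥ Γ/5 then                    (refinement)
6        α̂_ω ← α̂_ω + ρ̃_ω for every ω ∈ Λ
7     else for q = 1, 2, 4, ... up to k               (discovery)
8        τ_q ← max{Γ/(2λq), Γ/(4k)}
9        S ← LOCATE(τ_q);  ρ̃ ← ESTIMATE(τ_q)
10       if at least q elements of S∖Λ have |ρ̃_ω| ≥ 4τ_q/5 then
11          add q of them to Λ and leave the for loop
```

The estimate is $\hat h_\mu(x_t)=\operatorname{Re}\sum_{\omega\in\Lambda}\hat\alpha_\omega\chi(\omega t/P)$ for $x_t\in Z$.

**Theorem 1 (Estimator Quality and Total Cost)** Suppose $J\in\mathscr F$, and Algorithm 1 is called at up to $T$ adaptively chosen measures. There are choices $k=O(n)$ and $r=O(\log(n+T))$ for which the following hold together with probability at least $0.9$.

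(i) Some Borel map $\Pi:\mathbb T^d\to Z$ satisfies $|h_\mu(x)-h_\mu(\Pi x)|\le\varepsilon$ for all $\mu,x$.

(ii) Always $|\Lambda|\le k$, and each call returns $\|\hat\alpha-\alpha(\mu)\|_1\le\varepsilon$. In particular, $\max_Z|\hat h_\mu-h_\mu|\le\varepsilon$.

(iii) The total number of evaluations is $O\big(n(n+T)\log n\,\log(n+T)\big)$.

If the ordering is known, the count improves to $O(nT\log n\,\log(n+T))$.

*Proof.* Choose the least even $k\ge2$ with $\max\{2r_k,4\cdot10^4\eta\}\le\varepsilon$. Lemma 1 gives (i) with probability at least $0.95$. Fix $z_0,z$, and suppose for now that every sketch guarantee used below holds. We maintain the invariant $\Lambda\subseteq H$, which gives the hypothesis of Lemma 3.

If Step 3 returns, then $V\le4\cdot10^4\eta\le\varepsilon$, as required. Otherwise $0.99\Gamma\le V\le4\Gamma$, and all the thresholds in Steps 4 and 8 are admissible in Lemma 3. The total error of Step 4 on $\Lambda$ is at most $0.02\Gamma$.

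*Refinement.* The residual mass on $\Lambda$ falls from at least $0.18\Gamma$ to at most $0.02\Gamma$. Hence $V$ is multiplied by at most $0.96$. Within a call, $V$ starts at or below $C_2$, never increases, and exceeds $\eta$ before each refinement. Each call therefore has $O(\log k)$ refinements.

*Discovery.* The residual mass on $\Lambda$ is at most $0.22\Gamma$, so the mass on $H\setminus\Lambda$ is at least $0.99\Gamma-0.22\Gamma-\eta\ge3\Gamma/4$. Discard the entries of $H\setminus\Lambda$ whose modulus is below $\Gamma/(4k)$. The remaining moduli $b_1\ge\cdots\ge b_m$, where $m\le k$, satisfy

$$\Gamma/2\le\sum_i b_i\le\sum_{q=1,2,4,\ldots\le m}q\,b_q.$$

The last sum has at most $\lambda$ terms, so $b_q\ge\tau_q$ for some $q$. The loop succeeds at that value of $q$ or earlier.

Every accepted frequency has $|\alpha_\omega(\mu)|=|\rho_\omega|\ge3\tau_q/5>\eta/k$, and so belongs to $H$. This preserves the invariant. Since $\Gamma/\tau_q\le2\lambda q$, a loop that adds $q$ frequencies uses $O(k r\lambda q)$ observations, including its unsuccessful stages. At most $k$ frequencies are ever added. All discovery loops together therefore cost $O(k^2r\log k)$.

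There are $O(T\log k+k)$ passes through Steps 3 and 4, each costing $O(kr)$. This proves (iii).

Up to the first failure, each pass uses $O(kr\log k)$ individual guarantees. Each fails with conditional probability at most $e^{-r/8}$. For a sufficiently large $r=O(\log(k+T))$, the probability of any failure is at most $0.05$.

If the ordering is known, start with $\Lambda=H$. Discovery then never occurs. □

In the sequel, we abort a run if it exceeds the stated budget or if $|\Lambda|>k$. The bounds on evaluations and atoms then hold on every run.

## 4 THE DERIVATIVE-FREE ALGORITHM

Theorem 1 permits about $n$ calls for roughly the price of the first. We now show that $O(n\log n)$ calls suffice, using the center-of-gravity method (see Bubeck 2015) in a space whose dimension grows with $\Lambda$. We need the theorem of Grünbaum (1960): a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

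The current *features* $u_1,\ldots,u_m:Z\to[-1,1]$ are the constant $1$ and the functions $x_t\mapsto\cos(2\pi\omega t/P)$ and $x_t\mapsto\sin(2\pi\omega t/P)$ for $\omega\in\Lambda$. Write $\Psi(\nu)=(\int u_j\,d\nu)_{j\le m}$.

Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/5$. On the event of Theorem 1, $m\le2k+1$, and each estimate has the form $\sum_j\theta_ju_j$ with $\|\theta\|_1\le C_3:=2(C_2+1)$. Put $\gamma=\varepsilon'/C_3$.

**Algorithm 2** Derivative-free cutting planes on $\mathscr P(\mathbb T^d)$

```
1  𝒬 ← 𝒫(Z)
2  while 𝒬 is nonempty
3     G ← Ψ(𝒬) + [−γ, γ]^m;  g ← centroid of G
4     choose μ ∈ 𝒫(Z) with at most m+1 atoms and ‖Ψ(μ) − g‖∞ ≤ γ
5     evaluate J(μ) and obtain ĥ_μ from Algorithm 1
6     if Λ did not grow then 𝒬 ← {ν ∈ 𝒬 : ∫ ĥ_μ d(ν − μ) ≤ −2ε′}
7  return the μ from Step 5 with the smallest value of J
```

Step 4 is possible because $g\in G$, by Carathéodory's theorem.

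**Theorem 2 (Complexity)** Suppose $J\in\mathscr F$ is convex. Algorithm 2 returns an $\varepsilon$-optimal measure with probability at least $0.9$. It uses $O(n^2\log^3n)$ evaluations, and every query has $O(n)$ atoms.

*Proof.* Work on the event of Theorem 1, with the value $T=O(k\log k)$ obtained below. Suppose Step 6 makes a cut that leaves $\mathcal Q$ nonempty. Then $\theta\ne0$. Any point $g'$ of the new body is within $\gamma$, in maximum norm, of $\Psi(\nu)$ for a surviving $\nu$. Thus

$$\theta\cdot(g'-g)\le\theta\cdot(\Psi(\nu)-\Psi(\mu))+2C_3\gamma\le0.$$

The cut therefore multiplies $\operatorname{vol}(G)$ by at most $1-1/e$. Adding a feature multiplies the volume by at most $4$, since the new coordinate lies in $[-2,2]$. If $\mathcal Q$ is nonempty after $i$ cuts, then

$$(2\gamma)^m\le\operatorname{vol}(G)\le4^m(1-1/e)^i.$$

Hence there are $O(k\log(2/\gamma))=O(k\log k)$ cuts. At most $k$ other iterations enlarge $\Lambda$. Theorem 1(iii) now gives the evaluation count, and each query has at most $2k+3$ atoms.

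Take any $\nu\in\mathscr P(\mathbb T^d)$, and let $\nu'$ be its image under $\Pi$. Since $\mathcal Q$ ends empty, some iterate $\mu$ satisfies $\int\hat h_\mu\,d(\nu'-\mu)>-2\varepsilon'$. By convexity and Theorem 1(i)–(ii),

$$J(\nu)-J(\mu)\ge\int h_\mu\,d(\nu-\mu)\ge\int\hat h_\mu\,d(\nu'-\mu)-3\varepsilon'>-\varepsilon.$$

The returned measure is at least as good as $\mu$, and $\nu$ was arbitrary. □

The same estimator can drive a Frank-Wolfe recursion without convexity.

**Corollary 1 (Non-convex Functionals)** Suppose $J\in\mathscr F$, $\varepsilon\le L$, and a measure $\mu_0$ and a bound $\Delta\ge J(\mu_0)-J^*$ are given. Put $T=1+\lceil128L\Delta/\varepsilon^2\rceil$. With probability at least $0.9$, a measure satisfying $\min_x h_\mu(x)\ge-\varepsilon$ can be found with $O(n(n+T)\log n\,\log(n+T))$ evaluations.

*Proof.* Use Theorem 1 with accuracy $\varepsilon/4$. At the current $\mu$, let $x$ minimize $\hat h_\mu$ on $Z$. If $\hat h_\mu(x)\ge-\varepsilon/2$, stop; parts (i) and (ii) give the conclusion. Otherwise $h_\mu(x)\le-\varepsilon/4$. A step of size $t=\varepsilon/(16L)$ toward $\delta_x$ then decreases $J$ by at least $t\varepsilon/4-2Lt^2=\varepsilon^2/(128L)$. □

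This conclusion controls the influence function on the whole torus. Theorem 2 of Yu et al. (2025) controls it only at the selected atoms.

## 5 LOWER BOUNDS

We work on $\mathbb T$. The results extend to $\mathbb T^d$ by using functions of the first coordinate. The hard objective is built from two independent random trigonometric polynomials, and a good solution must make both large at once.

### 5.1 Limiting What an Exact Value Reveals

An exact real answer could encode all the hidden frequencies. We prevent this by adding a small Gaussian polynomial to the objective. It must have few terms, so that (2) holds, yet it must mask every linear combination of the queries. The next lemma supplies its frequencies. Related sampling results for exponential sums appear in Chen et al. (2016).

We use the bound of Warren (1968): $m\ge v$ real polynomials of degree at most $b$ in $v$ variables have at most $(4ebm/v)^v$ sign patterns in $\{-1,+1\}^m$.

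**Lemma 4 (A Small Norming Set)** For integers $q\ge1$ and $M\ge3$, there is a nonempty set $E$ of $O(q^3\log(qM))$ nonnegative integers such that every real signed measure $\nu$ with at most $q$ atoms satisfies

$$\max_{1\le\xi\le M}|\hat\nu(\xi)|\le2q\max_{t\in E}|\hat\nu(t)|.$$

*Proof.* Write $\hat\nu(t)=\sum_{i\le q}b_iz_i^t$, with $b_i$ real and $|z_i|=1$. Suppose $\hat\nu(\xi)\ne0$ for some $1\le\xi\le M$, and rescale so that $|\hat\nu(\xi)|=2q$.

For each $v\in\{1,\ldots,M\}$, the matrix $(\hat\nu(\xi+(i-j)v))_{0\le i,j\le q}$ has rank at most $q$. It is singular, and hence is not strictly diagonally dominant. Thus $|\hat\nu(\xi+lv)|\ge2$ for some $0<|l|\le q$. One value of $l$ serves at least $M/(2q)$ values of $v$.

Put $M'=(q+1)M$, and choose $\theta\in(1,2)$ different from all the numbers $|\hat\nu(t)|$, $0\le t\le M'$. Since $|\hat\nu(-t)|=|\hat\nu(t)|$, the set

$$U=\{0\le t\le M':|\hat\nu(t)|>\theta\}$$

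has at least $M/(4q)$ elements. Its density in $\{0,\ldots,M'\}$ is at least $1/(12q^2)$.

After dividing the $b_i$ by $\theta$, we see that $U$ is determined by a strict sign pattern of the polynomials $|\sum_i b_iz_i^t|^2-1$, $0\le t\le M'$. These have $3q$ real variables and degree at most $2M'+2$. By Warren's bound, only $\exp(O(q\log(qM)))$ sets $U$ can arise. A random sample $E$ of size $O(q^3\log(qM))$ meets all of them with positive probability. For such an $E$, we have $\max_E|\hat\nu|>1=|\hat\nu(\xi)|/(2q)$. □

**The hard instances.** Fix positive integers $k,N,K$ and a prime $M\ge200k^2$. Take $E$ from Lemma 4 with $q=NK$, and put

$$\vartheta=0.01(1+4k+2|E|)^{-c},\qquad \sigma=\frac{\vartheta}{400|E|},\qquad A=5^{-c}k^{1-c}.$$

For $i=1,2$, define

$$F_i(x)=\frac1k\sum_{j=1}^k\cos2\pi(\xi_{ij}x+\phi_{ij}),\qquad W_i(x)=\sigma\sum_{t\in E}(U_{it}\cos2\pi tx+V_{it}\sin2\pi tx).$$

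Here $\xi_{ij}$ is uniform on $\{1,\ldots,M\}$, $\phi_{ij}$ is uniform on $M^{-1}\mathbb Z/\mathbb Z$, and $U_{it},V_{it}$ are standard normal. All these variables are independent and are drawn once. The objective is

$$J(\mu)=-A\int(F_1+F_2+W_1+W_2)\,d\mu.\tag{6}$$

Call an instance *regular* if the $2k$ frequencies $\xi_{ij}$ are distinct and the Fourier coefficients of $W_1+W_2$ have absolute sum at most $\vartheta$. That sum has mean at most $4\sigma|E|$. A union bound and Markov's inequality show that an instance is regular with probability at least $0.98$.

Every regular instance lies in $\mathscr F$. It is linear, and hence $L$-smooth. To check (2), order the frequencies as follows.

1. Put $0$ first. Its coefficient has modulus at most $A(2+2\vartheta)\le1$.
2. Put the $4k$ frequencies $\pm\xi_{ij}$ next. Their coefficients have modulus at most $A(1/(2k)+\vartheta)\le(5k)^{-c}$.
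3. Put the remaining elements of $\pm E$ next. Their coefficients have modulus at most $\vartheta$, and all other coefficients vanish.

We strengthen the oracle by answering a query $\mu_t$ with both numbers $\int(F_i+W_i)\,d\mu_t$. Let $\Theta_i=(\xi_{ij},\phi_{ij})_{j\le k}$, and let $\pi_t^i$ be its posterior law after $t$ queries.

**Lemma 5 (Slow Posterior Growth)** For a deterministic $(N,K)$-algorithm, $\Theta_1$ and $\Theta_2$ are conditionally independent given the first $t$ answers. Put $Q=100N(1+2NK/\sigma)$. With probability at least $0.98$,

$$\pi_t^i\le Q\,\pi_{t-1}^i\qquad\text{for all }1\le t\le N\text{ and }i=1,2.\tag{7}$$

The same conclusions hold if we first condition on all the $\xi_{ij}$.

*Proof.* Apply Gram–Schmidt to the successive queries, using the semi-inner product $\langle\nu,\nu'\rangle=\mathbb E[\int W_1d\nu\int W_1d\nu']$ computed under the prior. The residual $\nu_t$ of $\mu_t$ is determined by the past and has at most $NK$ atoms. By Lemma 4,

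$$\Big|\int F_i\,d\nu_t\Big|\le R\,\langle\nu_t,\nu_t\rangle^{1/2},\qquad R:=2NK/\sigma.$$

If the residual has seminorm zero, the new answers are determined by the old ones. Otherwise normalize it. The new answers are then equivalent to

$$Y_i=m_t(\Theta_i)+\int W_i\,d\nu_t,\qquad m_t(\Theta_i):=\int F_i\,d\nu_t\in[-R,R].$$

The noise terms are projections of two independent standard Gaussian vectors onto a unit vector. This vector is determined by the past and is orthogonal to those used earlier. Given $\Theta_1,\Theta_2$ and the past, the noise terms are therefore independent standard normals.

Thus the likelihood factorizes, which proves conditional independence. Let $\varphi$ be the standard normal density and $p_i$ the conditional density of $Y_i$ given the past. Bayes' rule multiplies $\pi^i_{t-1}(\theta)$ by $\varphi(Y_i-m_t(\theta))/p_i(Y_i)$. The conditional mean of the largest multiplier is at most

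$$\int\sup_{|m|\le R}\varphi(y-m)\,dy\le1+R.$$

Markov's inequality and a union bound over the $2N$ updates give (7). The argument used only the independence of the two priors, so it also applies after conditioning on the frequencies. □

### 5.2 Few Points Can Be Candidates

Take $k=100\ell$ with $\ell\ge100$ an integer, and put $p=100M$. Call $x\in\mathbb Z_p$ *$i$-good* if $F_i(x/p)\ge1/2$, and *doubly good* if this holds for both $i$. Hoeffding's inequality, applied to the phases, gives

$$\mathbb P(x\text{ is }i\text{-good}\mid\text{frequencies})\le e^{-k/8}.\tag{8}$$

The next proof uses dissociated sets and Riesz products, as in Rudin's inequality and the lemma of Chang (2002).

**Lemma 6 (Few Candidates)** Put $\beta=9^{-\ell}$ and $m=2\cdot27^\ell$. Let $\pi$ be a law for $\Theta_i$ with $\pi\le e^{\ell^2}\pi_0^i$. Then fewer than $m$ points $x$ satisfy $\pi(x\text{ is }i\text{-good})\ge\beta$.

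*Proof.* A subset of $\mathbb Z_p$ is *dissociated* if no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ vanishes. Let $x_1,\ldots,x_\ell$ be dissociated. For $|u|\le1$, we have $e^{u/2}\le\cosh(1/2)+u\sinh(1/2)$. If $\xi$ is uniform on $\mathbb Z_p$ and $\phi$ is fixed, expanding the product gives

$$\mathbb E\exp\Big(\frac12\sum_{a=1}^\ell\cos2\pi(\xi x_a/p+\phi)\Big)\le\cosh(1/2)^\ell\le e^{\ell/8},$$

because dissociation makes every nonempty product of the cosines have mean zero. For $\xi$ uniform on $\{1,\ldots,M\}$, the expectation is at most $100$ times as large. Independence of the $k$ terms and Markov's inequality give

$$\pi_0^i(x_1,\ldots,x_\ell\text{ are all }i\text{-good})\le100^ke^{-k\ell/8}.\tag{9}$$

Suppose there are $m$ points as in the statement, and let $Y$ count the $i$-good points among them. Then $Y\le m$ and $\mathbb E_\pi Y\ge2\cdot3^\ell$. Hence $\pi(Y\ge3^\ell)\ge3^\ell/m=\beta/2$.

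A maximal dissociated subset of any set generates that set with coefficients in $\{-1,0,1\}$. Every set of at least $3^\ell$ points therefore contains $\ell$ dissociated points. By (9),

$$\pi(Y\ge3^\ell)\le e^{\ell^2}m^\ell100^ke^{-k\ell/8}\le\exp(-7.5\ell^2+461\ell)<\beta/2.$$

This is a contradiction. □

### 5.3 Optimization and Estimation

**Theorem 3 (Lower Bound)** There is $\kappa=\kappa(c)>0$ such that the following holds when $n\ge1/\kappa$ and $K\le e^{\kappa n}$. Suppose an $(N,K)$-algorithm returns an $\varepsilon$-optimal measure with probability at least $2/3$ for every linear $J\in\mathscr F$. Then

$$N\ge\frac{\kappa n^2}{\log(nK)}.$$

If the algorithm is also given a valid ordering for $J$, then $N\ge\kappa n/\log(nK)$.

*Proof.* Let $k=100\ell$ be the largest multiple of $100$ with $A\ge20\varepsilon$. For small $\kappa$, we have $\ell\ge100$ and $k=\Theta(n)$. Choose a prime $M\in[100\cdot50^{2k},200\cdot50^{2k}]$. We may assume $N\le n^2$. The definitions of $E$, $\sigma$ and $Q$ then give

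$$\log Q=O(\log(nK)).\tag{10}$$

*A successful algorithm finds a doubly good point.* As $x$ ranges over $M^{-1}\mathbb Z/\mathbb Z$, the vectors $(\xi_{ij}x+\phi_{ij})_{i,j}$ are pairwise independent and uniform on $(M^{-1}\mathbb Z/\mathbb Z)^{2k}$. With probability at least $50^{-2k}$, all coordinates of a given vector are within $1/50$ of zero. Since $\cos(2\pi/50)>0.99$, Chebyshev's inequality shows that $\max(F_1+F_2)\ge1.98$ with probability at least $0.99$.

On a regular instance with this property, an $\varepsilon$-optimal output $\mu$ satisfies

$$\int(F_1+F_2)\,d\mu\ge1.98-2\vartheta-0.05\ge1.9.$$

Draw $X\sim\mu$. Markov's inequality, applied to $2-F_1-F_2\ge0$, shows that $F_1(X),F_2(X)\ge0.6$ with probability at least $3/4$. Round $X$ to the nearest grid point $\hat x/p$. Each $F_i$ changes by at most $\pi/100$. Consequently,

$$\mathbb P(\hat x\text{ is doubly good})\ge0.97\cdot\tfrac23\cdot\tfrac34>0.48.\tag{11}$$

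Fix a seed for which this probability exceeds $0.48$, retaining the independent randomness used to draw $X$.

*Few queries cannot find such a point.* Suppose $N<\kappa n^2/\log(nK)$. For sufficiently small $\kappa$, (10) and the hypotheses imply

$$Q^N\le e^{\ell^2},\qquad 4NQ^23^{-\ell}\le0.01.$$

Let $\mathcal G_t$ be the event that (7) holds through time $t$. This event is determined by the first $t$ answers. Let $\tau_x$ be the first time at which $\pi_t^i(x\text{ is }i\text{-good})\ge\beta$ for some $i$, with $\tau_x=\infty$ if there is no such time. By (8), $\tau_x\ge1$.

On $\mathcal G_t$, Lemma 6 shows that at most $2m$ points have $\tau_x=t$. For each such point, both posterior probabilities were below $\beta$ at time $t-1$, so both are at most $Q\beta$ at time $t$. By conditional independence, the point is doubly good with conditional probability at most $Q^2\beta^2$. Summing over points and times gives

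$$\mathbb P(\mathcal G_N\text{ holds and some doubly good }x\text{ has }\tau_x\le N)\le2mNQ^2\beta^2=4NQ^23^{-\ell}.$$

If $\tau_{\hat x}>N$, then $\hat x$ is doubly good with conditional probability at most $\beta^2$. Altogether,

$$\mathbb P(\hat x\text{ is doubly good})\le0.02+0.01+81^{-\ell},$$

which contradicts (11).

*Known ordering.* The ordering given after (6) is a function of the $\xi_{ij}$ and the fixed set $E$. Reveal all the $\xi_{ij}$ to the algorithm. Inequality (11) still holds. Lemma 5 and (8) bound the same probability by $0.02+Q^Ne^{-k/8}$. The second claim follows from (10). □

Theorems 2 and 3 match up to a factor $O(\log^4n)$ whenever $K$ is at least a sufficiently large multiple of $n$ and at most a fixed power of $n$.

They also locate the value of the ordering for atom selection. If $J$ is linear and the ordering is known, make one call in Theorem 1 with accuracy $\varepsilon/3$, and return the point mass minimizing $\hat h_\mu$ on $Z$. This uses $O(n\log^2n)$ evaluations. Thus, in this range of $K$ and up to logarithms, withholding the ordering raises the complexity of the linear problem from $n$ to $n^2$.

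**Remark (The Limit on Atoms)** A quadratic lower bound for linear functionals needs some limit on $K$. For linear $J$, once $J(\mu)$ is known, any real linear measurement of $\alpha(\mu)$ takes two evaluations with at most $P=e^{O(n)}$ atoms. Indyk et al. (2011) recover a vector in $\mathbb R^{2P}$, within twice its best $2k$-term $\ell_2$ error, from $O(k\log\log P)$ adaptive linear measurements, with any fixed success probability. By Lemma 2, that best error is at most $\eta/\sqrt k$. Keeping the $2k$ largest recovered entries gives $\ell_1$ error $O(\eta)$. Hence $O(n\log n)$ evaluations suffice for linear $J$ when exponentially many atoms are allowed.

**Theorem 4 (Estimation Is Impossible)** Fix $N$, $K$, and a measure $\mu$. For every $(N,K)$-algorithm that outputs a function $\hat h\in L_2$, there is a linear $J\in\mathscr F$ such that

$$\mathbb P\big(\|\hat h-h_\mu\|_2>5^{-c}C_1/4\big)\ge0.9.$$

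*Proof.* Use (6) with $k=1$, so that $A=5^{-c}$. On a regular instance, $\|h_\mu\|_2\le4.02A$, and the coefficient of $h_\mu$ at $\xi_{11}$ has modulus at least $0.49A$.

If $\|\hat h\|_2\le5A$, list the frequencies at which $\hat h$ has a coefficient of modulus at least $A/5$. Otherwise take the empty list. By Parseval's identity, the list has at most $625$ elements. It contains $\xi_{11}$ whenever the instance is regular and $\|\hat h-h_\mu\|_2\le A/4$.

By Lemma 5, applied to each seed, the list contains $\xi_{11}$ with probability at most $0.02+625Q^N/M$. For fixed $N$ and $K$, the number $Q$ grows at most as a power of $\log M$. Choose $M$ so large that $625Q^N/M\le0.01$. With probability at least $0.95$, the instance is then regular and the error exceeds $A/4$. Averaging yields the required $J$. □

This is consistent with Theorem 1, which estimates $h_\mu$ only on $Z$. The map $\Pi$ relating $Z$ to the rest of the torus exists, but the algorithm never has to learn it.

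## 6 CONCLUDING REMARKS

For the Fourier basis, polynomial coefficient decay makes derivative-free optimization over probability measures possible without an ordering or a frequency bound. When queries may have polynomially many atoms, the smooth convex problem has evaluation complexity $(C_1/\varepsilon)^{2/(c-1)}$ up to logarithms, for every $c>1$ and every dimension. A method attaining this rate cannot rely on an estimate of the influence function that is accurate on the whole domain.

Several questions remain. The upper bound uses translation invariance, and we do not claim it for arbitrary uniformly bounded bases. We have not determined the complexity of nonlinear convex functionals when the ordering is known, or when queries may have arbitrarily many atoms. Finally, Theorem 2 relies on one ordering serving all measures. It would be interesting to know whether the same rate is possible when the ordering changes with $\mu$.
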